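# Rare Errors Cost at Least Half the Rate in Secure Sampling of OT and Multiplication Triples Without an Honest Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate at which $K$ parties can turn slightly faulty correlations into correct ones by public discussion, against a passive $t$-adversary with $t\ge K/2$. We prove an upper bound for every finite setup that has full support across a cut whose two sides are both corruptible. The bound holds for arbitrary interactive protocols with sublinear leakage and any fixed correctness error below one. If each of $n$ random bit oblivious transfers (OTs) is wrong independently with probability $\nu\in(0,1)$, it allows at most $\frac12(1+H_b(\nu))n+o(n)$ correct ones. Thus the rate is at most $1/2$ in the limit $\nu\to0$, although rate $1$ is trivial at $\nu=0$. The same limit bound holds for oblivious linear evaluation and $K$-party multiplication triples over every finite field. Code-based protocols approach it over large fields of square order. No continuous, boundedly generated monotone region can detect this loss.

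## I. Introduction

Suppose Alice and Bob hold many independent samples of oblivious transfer. One sample in a billion is wrong, and neither party knows which. They may talk as much as they like, and they want to end up with samples that are correct and still private. How many must they give up? For a shared key with rare errors, a short syndrome repairs the key, and the loss vanishes with the error probability. We show that for OT they must give up essentially half of their samples, however rare the errors are.

This is a question about the *efficiency* of secure sampling, where the main converse tools are monotones. Wolf and Wullschleger [2] introduced three entropic monotones, which were extended to statistical security in [3]. Prabhakaran and Prabhakaran [4] subsumed them in the region of tension. Multipartite regions were proposed in [5] and by Banerjee [1], who makes continuity part of the definition of a monotone region. For the feasibility question see [5], [6]. Converses for the length of a single string OT appear in [7]–[9]. We know of no earlier bound for general protocols that stays away from $1$ as a noisy OT approaches a perfect one.

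On the constructive side, error-tolerant combiners and correlation extractors repair imperfect OTs [10]–[12], and constant rates are achievable [10], [12]. These constructions use codes whose coordinatewise products also form a good code [13]. For such schemes a barrier at $1/2$ is elementary (see [14] for general bounds on products of codes). If a parity check with no zero entry annihilates all products of words of $C$ and $C'$, then $\dim C+\dim C'\le n$. This argument does not apply to nonlinear or interactive protocols.

*Contributions.* We show that the barrier applies to all protocols. Theorem 1 bounds the rate from any finite setup with full support across a corruptible cut to any finite target. For string OT, the Wolf–Wullschleger monotones give two lower bounds on the cost, and we show that for these setups the cost is at least their *sum* (Corollary 2). Theorem 3 gives the limit $1/2$ for OT, oblivious linear evaluation (OLE) and multiplication triples, and shows that no smaller constant holds for all fields. The rate of secure sampling is therefore discontinuous in the setup, and the continuous regions of [1], [4] cannot characterize it (Corollary 4).

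The proof borrows three ideas: dependency-breaking variables and anchors from parallel repetition [15], [16]; reverse hypercontractivity [17], [18], which was applied to non-interactive simulation in [19]; and integration over an erasure probability, as in the area theorem of coding theory [20]. The achievability part of Theorem 3 is the standard code-based construction.

## II. Preliminaries

Setups and targets have finite alphabets, and transcripts are discrete. Entropies are in bits, and $H_b$ is the binary entropy function.

We use the model of [1]. Party $i\in[K]$ holds its component of $n$ independent copies of a setup $X=(X_1,\dots,X_K)$, together with private randomness. The parties interact over a public channel, with no bound on rounds or communication. Party $i$ then computes from its view $V_i$ an output $\hat Y_i\in\mathcal Y_i^m$. The outputs should simulate $m$ independent copies of a target $Y\sim q$.

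**Definition 1.** A protocol is *$\epsilon$-correct* if $\mathsf{TV}(p_{\hat Y},q^m)\le\epsilon$. It is *$(\delta,t)$-private* if
$$\sum_{1\le|\mathcal T|\le t} I(V_{\mathcal T};\hat Y_{[K]\setminus\mathcal T}\mid \hat Y_{\mathcal T})\le\delta .$$
A finite rate $R$ is *achievable* if, for some fixed $\epsilon<1$, there is a sequence of $\epsilon$-correct, $(o(n),t)$-private protocols with $n\to\infty$ and $m/n\to R$. The supremum of achievable rates is $R_t(X\to Y)$.

These weak requirements only strengthen the converse. Our achievability result has exponentially small $\epsilon$ and $\delta$.

A *corruptible cut* is a partition of $[K]$ into nonempty sets $A$ and $B$, each of size at most $t$. One exists whenever $K/2\le t<K$. We call the two sides Alice and Bob.

**Definition 2.** The setup is *noisy across the cut* if there are nonconstant functions $U_A$ of $X_A$ and $U_B$ of $X_B$ such that $X_A-U_A-U_B-X_B$ is a Markov chain and the pmf $p$ of $(U_A,U_B)$ is strictly positive on $\mathcal U_A\times\mathcal U_B$. We write
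$$h_A=H(U_A|U_B),\qquad h_B=H(U_B|U_A).$$

If $(X_A,X_B)$ has full support, one may take $U_A=X_A$ and $U_B=X_B$. The target enters through the cost of confining a sample to a rectangle inside its support.

**Definition 3.** For $\lambda=(\lambda_A,\lambda_B)$ with positive entries, let
$$W_\lambda(Y)=\min\ \big[\lambda_A I(Y_A;Z_A|Y_B)+\lambda_B I(Y_B;Z_B|Y_A)\big].$$
The minimum is over random sets $Z_A\subseteq\mathcal Y_A$ and $Z_B\subseteq\mathcal Y_B$, jointly distributed with $Y$, such that almost surely $(Y_A,Y_B)\in Z_A\times Z_B\subseteq\operatorname{supp}q$.

We also use *erasure observations*. Let $S\subseteq[n]$ contain each index with probability $s$, independently of the other indices and of the protocol. Then $O_A(s)$ denotes $(S,(U_{Aj})_{j\in S})$, and $O_B(s)$ is defined likewise.

## III. Main Contributions

### A. The Converse and Its Consequences

**Theorem 1.** *Let $X$ be noisy across a corruptible cut. For every target $Y$, every achievable rate $R$ and every $\lambda$,*
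$$R\,W_\lambda(Y)\le\left(\frac1{\lambda_Ah_A}+\frac1{\lambda_Bh_B}\right)^{-1}.\tag{1}$$

The proof is in Section III-B. In random $L$-bit string OT, Alice holds two uniform $L$-bit strings, and Bob holds a uniform choice bit and the chosen string.

**Corollary 2.** *Let $K=2$ and $t=1$, and let $X$ be noisy across the cut. Every achievable rate $R>0$ for $L$-bit string OT satisfies*
$$\frac1R\ \ge\ \frac L{h_A}+\frac1{h_B}.$$

*Proof.* Two distinct values of Bob are compatible with at most one value of Alice. So every rectangle in the support has a side of size one, and
$$\tfrac1L H(Y_A|Y_B,Z_A)+H(Y_B|Y_A,Z_B)\le\Pr\{|Z_A|>1\}+\Pr\{|Z_B|>1\}\le1 .$$
Since $H(Y_A|Y_B)=L$ and $H(Y_B|Y_A)=1$, we get $W_{(1/L,1)}\ge1$. Now apply (1). ∎

The conditional-entropy monotones of [2], [3] give the maximum of these two terms.

Next fix a finite field $\mathbb F$. In a *multiplication triple*, party $i$ holds $(a_i,b_i,c_i)\in\mathbb F^3$. Given an error $e\in\mathbb F$, the shares are uniform subject to
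$$\sum_i c_i=\Big(\sum_i a_i\Big)\Big(\sum_i b_i\Big)+e .$$
*OLE* is the version with $K=2$ and $a_2=b_1=0$. Over $\mathbb F_2$ it is bit OT, with messages $c_1$ and $c_1+a_1$ and choice bit $b_2$. Put $d=1$ for OLE and $d=2$ for triples.

The target $Y$ has $e=0$. In the noisy setup $X^\nu$, the error is $0$ with probability $1-\nu$ and is otherwise uniform on $\mathbb F\setminus\{0\}$. Thus $H(e)=H_b(\nu)+\nu\log(|\mathbb F|-1)$.

**Theorem 3.** *Let $Y$ be OLE or the $K$-party triple over $\mathbb F$, let $K/2\le t<K$, and let $0<\nu<1$. Then*
$$R_t(X^\nu\to Y)\le\frac12+\frac{H(e)}{2d\log|\mathbb F|}.$$
*If $|\mathbb F|$ is a square, then also*
$$R_t(X^\nu\to Y)\ge\frac12-\nu-\frac1{\sqrt{|\mathbb F|}-1},$$
*and every positive rate below this bound is achievable with exponentially small $\epsilon$ and $\delta$.*

*Proof.* *Converse.* Fix a corruptible cut. Let $U_A=(a_A,b_A,c_A)$ be the sums of the shares on side $A$, and define $U_B$ likewise. These satisfy Definition 2, with $h_A=h_B=d\log|\mathbb F|+H(e)$.

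For triples put $x_A=(a_A,b_A)$ and $x_B=(b_B,a_B)$. For OLE put $x_A=a_1$ and $x_B=b_2$. Under the target, $x_A$ is uniform on $\mathbb F^d$ given $Y_B$, and symmetrically for $x_B$.

Take a rectangle in the support of the target, and let $\bar Z_A,\bar Z_B$ be the sets of values that $x_A,x_B$ take on it. The alternating sum of the defining equation over four corners gives $\langle x_A-x_A',\,x_B-x_B'\rangle=0$. Hence $\bar Z_A$ and $\bar Z_B$ lie in cosets of mutually orthogonal subspaces, and $|\bar Z_A||\bar Z_B|\le|\mathbb F|^d$. Therefore
$$I(Y_A;Z_A|Y_B)+I(Y_B;Z_B|Y_A)\ge2d\log|\mathbb F|-\mathbb E\log\big(|\bar Z_A||\bar Z_B|\big)\ge d\log|\mathbb F| .$$
Apply (1) with $\lambda=(1,1)$.

*Achievability.* For square $|\mathbb F|$ there are curves of genus $g$ with at least $n+1$ rational points, where $n\to\infty$ and $g/n\to1/(\sqrt{|\mathbb F|}-1)$ [21]. Their one-point codes $C_\ell\subseteq\mathbb F^n$, for $\ell<n$, are nested and have dimension at least $\ell+1-g$ and distance at least $n-\ell$. The coordinatewise product $a\circ b$ of two words of $C_\ell$ lies in $C_{2\ell}$.

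Take $\nu'>\nu$ and $\ell=\lfloor(\frac12-\nu')n\rfloor$. Let $J$ be an information set of $C_\ell$, and let $\mathsf P$ be a full-rank parity-check matrix of $C_{2\ell}$. Party $i$ starts with vectors $a_i^0,b_i^0,c_i^0$. A symbol without a party index denotes the sum over all parties.

1. Party $i$ picks uniform $a_i,b_i\in C_\ell$, and announces $\alpha_i=a_i-a_i^0$ and $\beta_i=b_i-b_i^0$. For OLE, the absent shares stay zero.
2. It sets $c_i=c_i^0+\alpha\circ b_i^0+\beta\circ a_i^0$, and party 1 also adds $\alpha\circ\beta$. Now $c=a\circ b+e$, where $e$ is the error vector. This is Beaver's rerandomization [22].
3. Each party announces $\mathsf Pc_i$. The sum of these is $\mathsf Pe$, from which party 1 decodes $e$ and subtracts it from $c_1$.
4. The parties output the coordinates in $J$.

Decoding succeeds when $e$ has weight below $\nu'n$, which fails with exponentially small probability. Fix such an $e$. The outputs then have exactly the target law.

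For privacy, consider any proper coalition. The announcements in step 1 are one-time padded. Given all $a_i,b_i,\alpha_i,\beta_i$ and the coalition's $c_i$, the honest $c_i$ are uniform subject to their sum. The map $v\mapsto(\mathsf Pv,v_J)$ is onto, because $C_\ell\subseteq\ker\mathsf P$. So the honest syndromes are independent of the honest $c_{i,J}$, and are uniform subject to a sum that depends only on $e$ and the coalition's shares. The honest outputs therefore have the ideal conditional law given the coalition's view.

The failure event contributes exponentially little to $\epsilon$ and $\delta$. The asymptotic rate is at least $\frac12-\nu'-1/(\sqrt{|\mathbb F|}-1)$, and we let $\nu'\downarrow\nu$. ∎

A monotone region assigns to each distribution an increasing set $\mathcal M\subseteq\mathbb R_+^N$. It bounds the rate through the necessary condition $\mathcal M(X)\subseteq R\,\mathcal M(Y)$ [1], [4].

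Call $\mathcal M$ *boundedly generated* if, for fixed alphabets, every $\mathcal M(X)$ is the increasing hull of a subset of one bounded set. Call it *continuous* if $X^{(i)}\to Y$ in law, $v_i\in\mathcal M(X^{(i)})$ and $v_i\to v$ together imply $v\in\mathcal M(Y)$. The regions of [1] and [4] have both properties, since they are generated by continuous information quantities with an auxiliary variable of bounded cardinality.

**Corollary 4.** *Let $\mathcal M$ be continuous and boundedly generated, and let $\frac12<r<1$. In the setting of Theorem 3, for all sufficiently small $\nu>0$, we have $\mathcal M(X^\nu)\subseteq r\mathcal M(Y)$ although the rate $r$ is not achievable.*

*Proof.* Theorem 3 rules out the rate. Suppose the inclusion fails along a sequence $\nu\to0$. Choose bounded generators $v_\nu\in\mathcal M(X^\nu)\setminus r\mathcal M(Y)$, and pass to a limit $v\in\mathcal M(Y)$. Eventually $v_\nu\ge rv$ in every coordinate, so $v_\nu\in r\mathcal M(Y)$. This is a contradiction. ∎

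### B. Proof of the Converse

Show Bob a random fraction $s_A$ of Alice's setup, and show Alice a random fraction $s_B$ of Bob's, where $s_A+s_B>1$. The key fact is that most outputs are then confined to rectangles in the support, and that these rectangles can be chosen *without reference to which letters were shown*. This fails for the identity protocol on perfect OTs, where what is learned about an output depends on whether its own letter was shown. We prove the following statement in the Appendix. It does not use privacy.

**Proposition 5.** *Fix a strictly positive pmf $p$ and a set $\Sigma\subseteq\mathcal Y_A\times\mathcal Y_B$. For a sequence $n\to\infty$, let $\omega=(M,U_A^n,U_B^n,\hat Y_A,\hat Y_B)$ have a pmf of the form*
$$f(M,u_A,y_A)\,g(M,u_B,y_B)\prod_{j=1}^np(u_{Aj},u_{Bj}),\qquad f,g\ge0.\tag{2}$$
*Put $\bar V_A=(M,U_A^n,\hat Y_A)$ and $\bar V_B=(M,U_B^n,\hat Y_B)$. Let $k$ be an independent uniform index in $[m]$, and suppose $\Pr\{(\hat Y_{Ak},\hat Y_{Bk})\notin\Sigma\}\to0$.*

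*Fix $\eta>0$ and $s_A,s_B\in(0,1)$ with $s_A+s_B>1$. Along a subsequence, there are sets $Z_{Ak}\subseteq\mathcal Y_A$ and $Z_{Bk}\subseteq\mathcal Y_B$, determined by $(\omega,k)$, such that:*

1. *$\Pr\{(\hat Y_{Ak},\hat Y_{Bk})\in Z_{Ak}\times Z_{Bk}\subseteq\Sigma\}\to1$.*
2. *$Z_{Ak}$ can be guessed from $(k,\bar V_B,O_A(s_A))$, and $Z_{Bk}$ from $(k,\bar V_A,O_B(s_B))$, each with error probability at most $\eta+o(1)$.*

*Proof of Theorem 1.* Take protocols achieving $R>0$, and let $\Sigma=\operatorname{supp}q$. Each message and each output is generated from the earlier messages and the data of one side. Together with the Markov chain in Definition 2, this gives the form (2), with $M$ the transcript.

*Step 1: conditioning on success.* Using extra randomness, define an event $\mathcal G$ that depends on the execution only through $\hat Y$ and satisfies
$$\Pr\{\mathcal G,\hat Y=y\}=\min\{\Pr\{\hat Y=y\},\,q^m(y)\}.$$
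Then $\Pr\mathcal G\ge1-\epsilon$. Given $\mathcal G$, the laws of $\hat Y$ and $U^n$ have density at most $1/(1-\epsilon)$ with respect to $q^m$ and $p^n$, and hence bounded divergence from them. It follows that the law of a uniformly chosen letter tends to $q$ and $p$ respectively, and that $H(\hat Y_A|\hat Y_B,\mathcal G)\ge mH(Y_A|Y_B)-o(n)$. Since $\mathcal G$ is independent of the views given $\hat Y$, we also have $I(V_B;\hat Y_A|\hat Y_B,\mathcal G)\le\delta/(1-\epsilon)$.

For the analysis, append to $M$ the positions and values of $\lceil\sqrt m\rceil$ independently and uniformly chosen output letters. This preserves (2) and adds $o(n)$ bits. Hence
$$H(\hat Y_A|\bar V_B,\mathcal G)\ge mH(Y_A|Y_B)-o(n),\tag{3}$$
and symmetrically for the other side.

Let $\mathcal E\supseteq\mathcal G$ be the event that all appended letters lie in $\Sigma$. It is determined by $M$, so the law of $\omega$ given $\mathcal E$ has the form (2). Moreover,
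$$\Pr\{\hat Y_k\notin\Sigma,\ \mathcal E\}\le\max_{0\le x\le1}x(1-x)^{\sqrt m}\to0.$$
So Proposition 5 applies given $\mathcal E$. Its conclusions persist given $\mathcal G$, with $\eta$ multiplied by at most $1/(1-\epsilon)$. In the rest of the proof, all probabilities and entropies are conditioned on $\mathcal G$.

*Step 2: the entropy profile.* Let $r(s)=H(O_A(s)\mid S,\bar V_B)$. Then $r(0)=0$, and differentiating in the inclusion probability of each index gives
$$r'(s)=\sum_{j=1}^nH\big(U_{Aj}\mid S\setminus\{j\},\,(U_{Ai})_{i\in S\setminus\{j\}},\,\bar V_B\big).$$
This is nonnegative, nonincreasing in $s$, and at most $\sum_jH(U_{Aj}|U_{Bj})\le n(h_A+o(1))$. Pass to a subsequence on which $r/n$ converges uniformly. The limit $\rho_A$ is concave and nondecreasing, with $0\le\rho_A(s)\le h_As$. Define $\rho_B$ in the same way.

Using right derivatives, put
$$D_A(s)=\rho_A(s)-s\rho_A'(s)\ge0,$$
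and likewise $D_B$. These functions are right-continuous.

*Step 3: an upper bound on the entropy of the rectangles.* Apply Proposition 5, and write $Z=(Z_{Ak})_{k\le m}$ and $s=s_A$. By Fano's inequality,
$$\Delta:=H(Z|\bar V_B,O_A(s))\le n\,\phi(\eta)+o(n),$$
where $\phi(\eta)\to0$ as $\eta\to0$.

Define $r_Z$ like $r$, with additional conditioning on $Z$. Because $Z$ is a function of $\omega$, it is independent of $S$. So $r_Z$ is also concave with $r_Z(0)=0$, and $r(x)-r_Z(x)=I(Z;O_A(x)|\bar V_B)$ for every $x$. This mutual information increases by at most $\Delta$ after $x=s$. For $s<x\le1$ we obtain
$$r_Z(s)\ge s\,\frac{r_Z(x)-r_Z(s)}{x-s}\ge s\,\frac{r(x)-r(s)-\Delta}{x-s}.$$
Since $H(Z|\bar V_B)=r(s)-r_Z(s)+\Delta$, this yields
$$H(Z|\bar V_B)\le r(s)-s\,\frac{r(x)-r(s)}{x-s}+\frac{\Delta}{x-s}.\tag{4}$$

*Step 4: a lower bound on the same entropy.* By (3) and subadditivity, with $k$ uniform,
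$$H(Z|\bar V_B)\ge I(Z;\hat Y_A|\bar V_B)\ge m\big[H(Y_A|Y_B)-H(\hat Y_{Ak}|\hat Y_{Bk},Z_{Ak})\big]-o(n).\tag{5}$$
Along a further subsequence the law of $(\hat Y_k,Z_{Ak},Z_{Bk})$ converges. Its limit is admissible in Definition 3.

Combine (4) and (5) for the two sides with weights $\lambda_A$ and $\lambda_B$, and divide by $n$. Let $n\to\infty$, then $\eta\to0$, and then $x\downarrow s$ on each side. This gives $RW_\lambda\le\lambda_AD_A(s_A)+\lambda_BD_B(s_B)$ whenever $s_A+s_B>1$. By right-continuity,
$$R\,W_\lambda\le\lambda_AD_A(s)+\lambda_BD_B(1-s)\qquad(0<s<1).\tag{6}$$

*Step 5: integration.* Extend $\rho_A$ by the constant $\rho_A(1)$ for $s\ge1$, so that $D_A=\rho_A(1)$ there, and set $D_A=0$ for $s\le0$. Do the same for side $B$. Since $D_A\le\rho_A$ and $D_B\le\rho_B$, letting $s\to0$ and $s\to1$ in (6) shows that (6) holds for all real $s$.

For $c>0$ put $y=\rho_A(c)$. On $[0,c]$ we have $\rho_A(s)\le\min\{h_As,y\}$, so
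$$\int_0^cD_A=2\int_0^c\rho_A-cy\le cy-\frac{y^2}{h_A}\le\frac{h_Ac^2}4 .$$
For $\theta\in(0,1)$, integrate (6) over the unit interval $[2\theta-1,2\theta]$. We get
$$R\,W_\lambda\le\lambda_Ah_A\theta^2+\lambda_Bh_B(1-\theta)^2 .$$
Minimizing over $\theta$ gives (1). ∎

Theorem 3 determines the small-noise limit of the rate to within $1/(\sqrt{|\mathbb F|}-1)$ for fields of square order. For bit OT we do not know whether $1/2$ can be approached. The proof needs a strictly positive $p$, so it does not cover setups that leak information but never err. Whether repairing such setups also has a constant overhead is left open.

## Appendix

We prove Proposition 5. All random variables depend on $n$, which we suppress. Observations are generated from $\omega$ with fresh randomness, independently of $k$.

For sequences of $[0,1]$-valued random variables, write $\xi\preceq\zeta$ if
$$\lim_{\theta\downarrow0}\ \limsup_n\ \mathbb E\big[\xi\,\mathbf 1\{\zeta\le\theta\}\big]=0 .$$
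Informally, $\xi$ vanishes wherever $\zeta$ does. We use four facts.

- **(a)** The relation is transitive. If $\xi\preceq\zeta$ and $\mathbb E[\zeta\chi]\to0$, then $\mathbb E[\xi\chi]\to0$. Both statements follow from $\xi\le\xi\mathbf 1\{\zeta\le\theta\}+\zeta/\theta$.
- **(b)** For any $\sigma$-fields $\mathcal F$, we have $\xi\preceq\mathbb E[\xi|\mathcal F]$. Indeed, the expectation in the definition is at most $\theta$.
- **(c)** If $\xi\preceq\zeta$ and $\zeta$ is $\mathcal F$-measurable, then $\mathbb E[\xi|\mathcal F]\preceq\zeta$. Indeed, the expectation in the definition is unchanged.
- **(d)** Suppose $\xi$ converges in law, and let $z(\xi)$ be the mass of the limit at $0$. Choose $\theta_n\to0$ so slowly that $\Pr\{\xi\le\theta_n\}\to z(\xi)$, and write $\{\xi\approx0\}$ for the event $\{\xi\le\theta_n\}$. Then $\lim_{\beta\downarrow0}\limsup_n\Pr\{\theta_n<\xi\le\beta\}=0$. Consequently, for two such sequences, $\xi\preceq\zeta$ implies $\Pr\{\zeta\approx0,\ \xi\not\approx0\}\to0$, and $\mathbb E[\xi\zeta]\to0$ implies $\Pr\{\xi\not\approx0,\ \zeta\not\approx0\}\to0$.

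The first lemma is a qualitative form of reverse hypercontractivity [17]. We include a short proof in the entropic style of [18].

**Lemma 6.** *Let $(\sigma_j,\sigma'_j)$, $j\le n$, be independent pairs of bits, each taking each of its four values with probability at least $\alpha>0$. For every $\beta>0$ there is $c(\alpha,\beta)>0$ such that, for all $[0,1]$-valued functions $F$ and $G$,*
$$\mathbb EF(\sigma)\ge\beta\ \text{ and }\ \mathbb EG(\sigma')\ge\beta\quad\Longrightarrow\quad\mathbb E[F(\sigma)G(\sigma')]\ge c(\alpha,\beta).$$

*Proof.* Divergences here are in nats. First consider one pair, with law $P$ and marginals $P_1,P_2$. Given laws $Q_1,Q_2$ on a bit, let $x$ be the sum of their total variation distances from $P_1,P_2$.

If $x\le\alpha$, then $Q=P+(Q_1-P_1)\otimes P_2+P_1\otimes(Q_2-P_2)$ is a coupling of $Q_1$ and $Q_2$, with $D(Q\|P)\le\chi^2(Q\|P)\le4x^2/\alpha$. If $x>\alpha$, every coupling has $D(Q\|P)\le\ln(1/\alpha)\le x^2/\alpha^3$. By Pinsker's inequality, in both cases some coupling satisfies
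$$D(Q\|P)\le4\alpha^{-3}\big[D(Q_1\|P_1)+D(Q_2\|P_2)\big].$$
The same holds for $n$ pairs: couple the conditional laws one letter at a time, and use the chain rule.

Now let $Q_1,Q_2$ be the laws of $\sigma,\sigma'$ conditioned on $E_1=\{F\ge\beta/2\}$ and $E_2=\{G\ge\beta/2\}$. Each event has probability at least $\beta/2$. The coupling is supported on $E_1\times E_2$, so
$$-\ln P(E_1\times E_2)\le D(Q\|P)\le8\alpha^{-3}\ln(2/\beta).$$
On $E_1\times E_2$ we have $FG\ge\beta^2/4$. ∎

Positivity of $p$ enters through the following construction. Let $p_0=\min p$, and put
$$w_j=\frac{p_0}{p(U_{Aj},U_{Bj})}\in[p_0,1].$$
Fix $\tau\in(0,1)$ and $0<\kappa_0\le\frac12\min\{\tau,1-\tau\}$. Let $\kappa$ be uniform on $[\kappa_0/2,\kappa_0]$, independent of $(\omega,k)$.

Given $(\omega,\kappa)$, label the indices independently. Index $j$ is *shown* with probability $\tau$, *flagged* with probability $\kappa w_j$, and *blank* otherwise. The *flagged observation* $O_A^*$ consists of $\kappa$, the labels, and $U_{Aj}$ for the shown $j$. Let $S_A$ be the set of shown indices; it is independent of $(\omega,k,\kappa)$. For $a\in\mathcal Y_A$, put
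$$\pi=\Pr\{\hat Y_{Ak}=a\mid k,\bar V_B,O_A^*\}.$$
The next lemma says that whether $\pi$ vanishes does not depend on where the flags fall.

**Lemma 7.** $\ \mathbb E[\pi\mid\omega,k,\kappa,S_A]\preceq\pi$.

*Proof.* Fix $S_A$ and $k$. Given $(\omega,\kappa)$, each $j\notin S_A$ is flagged independently with probability $\mu w_j$, where $\mu=\kappa/(1-\tau)\le\frac12$. For $0<\gamma\le\frac12$ we differentiate $\mathbb E[\pi^\gamma]$ in $\mu$, one index at a time.

Condition on $\bar V_B$ and on the whole observation except the label of $j$. Let $\pi_*$ be the resulting posterior probability of $\{\hat Y_{Ak}=a\}$. The case $\pi_*=0$ contributes nothing below, so assume $\pi_*>0$. Let $\bar w$ be the posterior mean of $w_j$, and let $\bar w_a$ be its posterior mean given also $\hat Y_{Ak}=a$.

Index $j$ is flagged with probability $\mu\bar w$. The posteriors after a flag and after a blank are
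$$\pi_1=\pi_*\frac{\bar w_a}{\bar w},\qquad\pi_0=\pi_*\frac{1-\mu\bar w_a}{1-\mu\bar w}.$$
Their ratio $x=\pi_1/\pi_0$ lies in $[1/C,C]$, where $C=2/p_0$. The conditional mean of $\pi^\gamma$ is $G_j=\mu\bar w\pi_1^\gamma+(1-\mu\bar w)\pi_0^\gamma$. Differentiating in the parameter of index $j$ alone, and then applying Taylor's theorem, gives
$$-G_j'=\bar w\,\pi_0^\gamma\big[1+\gamma(x-1)-x^\gamma\big]\ge\frac{p_0\gamma}{4C^2}\,\pi_0^\gamma(x-1)^2 .$$
On the other hand, $(\pi_1^\gamma-\pi_0^\gamma)^2\le\gamma^2C^2\pi_0^\gamma(x-1)^2$. With $C'=4C^4/p_0$, we therefore have
$$(\pi_1^\gamma-\pi_0^\gamma)^2\le-C'\gamma\,G_j'.$$

Write $\mathcal F=(\omega,k,\kappa,S_A)$. Given $\mathcal F$, the variable $\pi^\gamma$ is a function of independent flags. By the Efron–Stein inequality, its variance is at most the sum of the expected squared changes caused by toggling each flag. So, for fixed $S_A$, $k$ and $\mu$,
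$$\mathbb E\operatorname{Var}(\pi^\gamma|\mathcal F)\le-C'\gamma\,\frac{d}{d\mu}\mathbb E[\pi^\gamma].$$
The parameter $\mu$ is uniform on an interval of length at least $\kappa_0/2$, and $0\le\pi^\gamma\le1$. Averaging over $\mu$, $S_A$ and $k$ gives
$$\mathbb E\operatorname{Var}(\pi^\gamma|\mathcal F)\le2C'\gamma/\kappa_0,$$
uniformly in $n$.

Let $\pi'$ be a conditionally independent copy of $\pi$ given $\mathcal F$. For $\theta<\beta$, Markov's inequality gives
$$\mathbb E\big[\mathbb E[\pi|\mathcal F]\,\mathbf 1\{\pi\le\theta\}\big]\le\beta+\Pr\{\pi'>\beta,\ \pi\le\theta\}\le\beta+\frac{4C'\gamma}{\kappa_0(\beta^\gamma-\theta^\gamma)^2}.$$
Let $\theta\to0$, then $\gamma\to0$, and then $\beta\to0$. ∎

For ordinary erasure observations, define
$$\pi^a_s=\Pr\{\hat Y_{Ak}=a\mid k,\bar V_B,O_A(s)\},\qquad u^a_s=\mathbb E[\pi_s^a\mid\omega,k].$$
Define $\tilde u^b_s$ for $b\in\mathcal Y_B$ by exchanging the sides. Thus $u_s^a$ is small when almost every choice of shown letters excludes the value $a$.

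**Lemma 8.** *If $(a,b)\notin\Sigma$ and $s,\tilde s\in(0,1)$ satisfy $s+\tilde s>1$, then $\mathbb E[u_s^a\,\tilde u_{\tilde s}^b]\to0$.*

*Proof.* Choose $\tau$ and $\kappa_0$ as above, with $\tau+\kappa_0\le s$ and $1-\tau+\kappa_0\le\tilde s$. Given $(\omega,\kappa)$, assign the indices independent joint labels as follows.

| Letters shown at $j$ | Probability |
|---|---|
| neither (flagged on both sides) | $\kappa w_j$ |
| both | $\kappa w_j$ |
| $U_{Aj}$ only | $\tau-\kappa w_j$ |
| $U_{Bj}$ only | $1-\tau-\kappa w_j$ |

This couples the flagged observation $O_A^*$ with parameter $\tau$ to the analogous $O_B^*$ with parameter $1-\tau$. Let $\pi$ be as in Lemma 7, and let $\tilde\pi=\Pr\{\hat Y_{Bk}=b\mid k,\bar V_A,O_B^*\}$.

Let $Q$ consist of $M$, $\kappa$, the joint labels and all shown letters. Multiply (2) by the probabilities of the labels. At a flagged index the resulting factor is $p\cdot\kappa w_j=\kappa p_0$, a constant. At every other index, $Q$ fixes at least one of the two letters. Hence $\bar V_A$ and $\bar V_B$ are independent given $Q$.

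Given $Q$, the law of $(U_A^n,\hat Y_A)$ is restricted to the shown values, and there it is proportional to
$$f(M,u_A,y_A)\prod_{j:\ U_{Bj}\text{ only}}\big[(1-\tau)\,p(u_{Aj},U_{Bj})-\kappa p_0\big].$$
This is also its law given $(\bar V_B,O_A^*)$. The symmetric statement holds for Bob. Therefore
$$\mathbb E[\pi\tilde\pi]=\Pr\{\hat Y_{Ak}=a,\ \hat Y_{Bk}=b\}\to0 .$$

Put $\zeta=\mathbb E[\pi|\omega,k,\kappa,S_A]$ and $\tilde\zeta=\mathbb E[\tilde\pi|\omega,k,\kappa,S_B]$. Lemma 7 and (a) give $\mathbb E[\zeta\tilde\zeta]\to0$. Given $(\omega,k,\kappa)$, the indicator vectors of $S_A$ and $S_B$ satisfy the hypothesis of Lemma 6 with $\alpha=\kappa_0p_0/2$. So the conditional means $\bar\pi=\mathbb E[\pi|\omega,k,\kappa]$ and $\bar\pi'=\mathbb E[\tilde\pi|\omega,k,\kappa]$ satisfy, for every $\beta>0$,
$$c(\alpha,\beta)\Pr\{\bar\pi\ge\beta,\ \bar\pi'\ge\beta\}\le\mathbb E[\zeta\tilde\zeta]\to0.$$
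Hence $\mathbb E[\bar\pi\bar\pi']\to0$.

Finally, $O_A^*$ can be simulated from $(\bar V_B,O_A(s))$. Draw $\kappa$. Keep each revealed index shown with probability $\tau/s$, flag it with probability $\kappa w_j/s$, and make all remaining indices blank. The simulator knows $w_j$ at every revealed index.

In this coupling $\pi$ is a conditional expectation of $\pi_s^a$. So (b) gives $\pi_s^a\preceq\pi\preceq\bar\pi$, and (c) gives $u_s^a\preceq\bar\pi$. Likewise $\tilde u_{\tilde s}^b\preceq\bar\pi'$. The lemma follows from (a). ∎

It remains to show that the vanishing of $u_s^a$ can be recognized from a single observation.

**Lemma 9.** *Let $0<s<s^\circ<s_A<1$ with $s^\circ-s<1-s_A$. For every $a$ there is a $[0,1]$-valued function $v^a$ of $(k,\bar V_B,O_A(s_A))$ such that $u^a_{s^\circ}\preceq v^a\preceq u_s^a$.*

*Proof.* Independently of $(\omega,k)$, draw sets $S$ and $S^\circ$ as follows. Each index independently lies in both sets, in $S$ only, in $S^\circ$ only, or in neither, with respective probabilities
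$$s,\qquad s_A-s,\qquad s^\circ-s,\qquad1-s_A-s^\circ+s.$$
All four are positive. Use $S$, $S^\circ$ and $S\cap S^\circ$ to generate $O_A(s_A)$, $O_A(s^\circ)$ and $O_A(s)$.

Put $v^a=\mathbb E[\pi^a_s|\omega,k,S]$. This is an average of posteriors over random subsets of $S$, so it is a function of $(k,\bar V_B,O_A(s_A))$. Since $\mathbb E[v^a|\omega,k]=u_s^a$, fact (b) gives $v^a\preceq u_s^a$.

Fact (b) also gives $\pi^a_{s^\circ}\preceq\pi_s^a\preceq v^a$. Given $(\omega,k)$, apply Lemma 6 to $\pi^a_{s^\circ}$, which is a function of $S^\circ$, and to $\mathbf 1\{v^a\le\theta\}$, which is a function of $S$. With $\alpha$ the least of the four probabilities, we get for every $\beta>0$
$$\mathbb E\big[u^a_{s^\circ}\mathbf 1\{v^a\le\theta\}\big]=\mathbb E\big[u^a_{s^\circ}\Pr\{v^a\le\theta\mid\omega,k\}\big]\le\beta+\frac{\mathbb E[\pi^a_{s^\circ}\mathbf 1\{v^a\le\theta\}]}{c(\alpha,\beta)}.$$
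Let $n\to\infty$, then $\theta\to0$, and then $\beta\to0$. ∎

*Proof of Proposition 5.* Choose $0<s_0<s_A$ and $0<\tilde s_0<s_B$ with $s_0+\tilde s_0>1$. Take a grid $s_0<s_1<\dots<s_N<s_A$ with mesh below $1-s_A$ and with $N\ge|\mathcal Y_A|/\eta$. Take a similar grid for side $B$. Pass to a subsequence on which the finitely many variables $u$, $\tilde u$ and $v$ attached to these grids converge in law.

At every grid point, $\sum_az(u^a_{s_i})$ lies in $[0,|\mathcal Y_A|]$. So some consecutive grid points $s<s^\circ$ satisfy
$$\sum_a\big[z(u^a_{s^\circ})-z(u_s^a)\big]\le\eta .$$
Choose $\tilde s$ on side $B$ in the same way, and define
$$Z_{Ak}=\{a:u_s^a\not\approx0\},\qquad Z_{Bk}=\{b:\tilde u_{\tilde s}^b\not\approx0\}.$$
These sets are determined by $(\omega,k)$.

By (b), $\mathbf 1\{\hat Y_{Ak}=a\}\preceq\pi_s^a\preceq u_s^a$. Hence $\hat Y_{Ak}\in Z_{Ak}$ with probability tending to one, and likewise on side $B$. By Lemma 8 and (d), each $(a,b)\notin\Sigma$ lies in $Z_{Ak}\times Z_{Bk}$ with probability tending to zero. This proves the first claim.

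For the second claim, guess $\{a:v^a\not\approx0\}$, with $v^a$ from Lemma 9. By (d), up to events of vanishing probability,
$$\{u_s^a\approx0\}\subseteq\{v^a\approx0\}\subseteq\{u^a_{s^\circ}\approx0\}.$$
So the guess is wrong with probability at most $\sum_a[z(u^a_{s^\circ})-z(u_s^a)]+o(1)\le\eta+o(1)$. Side $B$ is symmetric. ∎

## References

[1] P. K. Banerjee, "Multipartite monotones for secure sampling by public discussion from noisy correlations," arXiv:1502.05773, 2015.

[2] S. Wolf and J. Wullschleger, "New monotones and lower bounds in unconditional two-party computation," *IEEE Trans. Inf. Theory*, 2008.

[3] S. Winkler and J. Wullschleger, "On the efficiency of classical and quantum secure function evaluation," *IEEE Trans. Inf. Theory*, 2014.

[4] V. M. Prabhakaran and M. M. Prabhakaran, "Assisted common information with an application to secure two-party sampling," *IEEE Trans. Inf. Theory*, 2014.

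[5] M. M. Prabhakaran and V. M. Prabhakaran, "On secure multiparty sampling for more than two parties," *ITW*, 2012.

[6] H. K. P. Anilkumar, K. Jain, M. Prabhakaran, and V. M. Prabhakaran, "Towards characterizing secure samplability," *ITC*, 2026.

[7] R. Ahlswede and I. Csiszár, "On oblivious transfer capacity," *ISIT*, 2007.

[8] K. S. Rao and V. M. Prabhakaran, "A new upperbound for the oblivious transfer capacity of discrete memoryless channels," *ITW*, 2014.

[9] H. Tyagi and S. Watanabe, "Converses for secret key agreement and secure computing," *IEEE Trans. Inf. Theory*, 2015.

[10] D. Harnik, Y. Ishai, E. Kushilevitz, and J. B. Nielsen, "OT-combiners via secure computation," *TCC*, 2008.

[11] B. Przydatek and J. Wullschleger, "Error-tolerant combiners for oblivious primitives," *ICALP*, 2008.

[12] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Extracting correlations," *FOCS*, 2009.

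[13] H. Chen and R. Cramer, "Algebraic geometric secret sharing schemes and secure multi-party computations over small fields," *CRYPTO*, 2006.

[14] H. Randriambololona, "An upper bound of Singleton type for componentwise products of linear codes," *IEEE Trans. Inf. Theory*, 2013.

[15] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[16] M. Bavarian, T. Vidick, and H. Yuen, "Hardness amplification for entangled games via anchoring," *STOC*, 2017.

[17] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, 2013.

[18] S. Kamath, "Reverse hypercontractivity using information measures," *ISIT*, 2015.

[19] S. Kamath and V. Anantharam, "On non-interactive simulation of joint distributions," *IEEE Trans. Inf. Theory*, 2016.

[20] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: model and erasure channel properties," *IEEE Trans. Inf. Theory*, 2004.

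[21] H. Stichtenoth, *Algebraic Function Fields and Codes*, 2nd ed., Springer, 2009, Chs. 2 and 7.

[22] D. Beaver, "Efficient multiparty protocols using circuit randomization," *CRYPTO*, 1991.
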